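# Testing for and Dating Unit Roots in a Time-Varying Autoregression: The Exact Power Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an autoregression whose coefficient $\rho(\cdot)$ changes smoothly and may equal one at some dates. We test the hypothesis that there is a unit root at some unknown date against the alternative that $\rho\le 1-\varepsilon$ at all dates. For every degree of smoothness, we find the asymptotic minimax power envelope. We also construct a test with uniformly correct asymptotic level that attains the exact detection boundary. With two derivatives, the boundary is of order $n^{-2/3}(\log n)^{1/2}$, and its constant depends on the significance level through a non-Gaussian limit law. We then find the exact boundary for locating all unit root dates simultaneously. It is of the larger order $(\log n/n)^{2/3}$. The procedures allow for an unknown moving mean, changing volatility, serially correlated errors, and endogenous initial conditions.

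## 1 Introduction

A series whose persistence drifts can be stationary in one decade and integrated in the next. Andrews and Li (2024) formalize this by an AR(1) model with coefficient $\rho(t/n)\le1$. They construct a confidence interval for $\rho(\tau)$ at a date $\tau$ chosen in advance. Their model raises two questions that an interval at one date cannot answer. Was there a unit root at any time in the sample? If so, when? This paper determines, with exact asymptotic constants, how well data can answer both.

For the first question, the null hypothesis is that $\rho(\tau)=1$ for some unknown $\tau$. A rejection is then evidence of stationarity throughout the sample, which is the premise of methods for locally stationary series. Let $\beta$ and $L$ be the smoothness exponent and constant of $\rho$. We show that the smallest margin $1-\max\rho$ at which a level $\alpha$ test can have power tending to one is

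$$
\varepsilon_n=\Big(\frac{L}{n^{\beta}}\Big)^{\frac1{\beta+1}}\times
\begin{cases}
\{(\beta^{-2}-1)\ell\}^{\beta/(\beta+1)},&\beta<1,\\
2(\ell/\log\ell)^{1/2},&\beta=1,\\
(2\ell/q_\alpha)^{1/2},&\beta>1,
\end{cases}
\qquad \ell=\frac{\log(Ln)}{\beta+1}.
\tag{1.1}
$$

Here $q_\alpha$ is the $\alpha$ quantile of the distribution $F$ of the normalized sum of squares generated by one passage through a unit root.

For $\beta\le1$, the best attainable power jumps from $\alpha$ to one at $\varepsilon_n$. For $\beta>1$, the best attainable power at margin $\theta\varepsilon_n$ converges to

$$
\min\Big\{1,\ \frac{\alpha}{F(q_\alpha/\theta^2)}\Big\}.
$$

The reason is that a smooth passage through a unit root produces a single excursion of random size. With positive probability, this excursion is smaller than the largest one produced by chance in the stationary part of the sample. It then leaves no detectable trace.

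For the second question, we construct a set that contains every unit root date and no date at which $\rho\le1-\varepsilon$, with probability tending to one. This is possible when $\varepsilon$ exceeds an explicit multiple of $(\log n/n)^{\beta/(\beta+1)}$, and impossible below that multiple. Hence, for $\beta\ge1$, dating requires a margin of larger order than testing. The same theorem gives the exact resolution of simultaneous confidence bands for $\rho$ near one.

The closest earlier work is Andrews and Li (2024). In their parameter space, $\rho(\tau)=1$ forces $\rho=1$ on a fixed neighborhood of $\tau$. Isolated unit roots, which are least favorable here, are excluded. One could try to test our null by computing their unit root statistic at every date. We show that, for $\beta>1$ and any bandwidth, this test either has asymptotic size one or has power tending to zero at every multiple of $\varepsilon_n$.

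The power envelope for a constant coefficient is due to Elliott, Rothenberg, and Stock (1996). Tests that allow persistence to change use other null hypotheses. A unit root throughout is the null in Banerjee, Lumsdaine, and Stock (1992), Leybourne, Kim, and Taylor (2007), and Bykhovskaya and Phillips (2020). Stationarity throughout is the null in Kim (2000) and Busetti and Taylor (2004). Rho and Shao (2019) test for a constant unit root with time-varying errors. We are not aware of an earlier optimality theory for the null of a unit root at some date.

Several ingredients are borrowed. Our statistic is a local version of that of Sargan and Bhargava (1983), and dates are combined by the intersection-union principle (Berger, 1982). Exact constants for sup-norm testing in Gaussian white noise were obtained by Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). We adapt their device of averaging likelihood ratios over locations. The dating constant is an exponent of the kind introduced by Chernoff (1952). The time scale of a transition is familiar from work on slowly varying diffusions (Berglund and Gentz, 2006).

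Section 2 gives the model. Sections 3 and 4 define the test and the confidence set. Section 5 states the asymptotic results and the lemmas behind them. The Appendix contains the proofs. Limits are taken as $n\to\infty$, and $C$ denotes positive constants that do not depend on $n$ or on the point in the parameter space.

## 2 Model

We observe $Y_0,\dots,Y_n$, where

$$
Y_t=\mu_t+Y_t^*,\qquad Y_t^*=\rho_tY_{t-1}^*+\sigma_tU_t,\qquad \rho_t=\rho(t/n),\quad\sigma_t=\sigma(t/n).
\tag{2.1}
$$

The $U_t$ are martingale differences and $\rho\le1$.

Fix $\beta,L>0$, and put $\overline\beta=\max(\beta,1)$ and $\underline\beta=\min(\beta,1)$. The smoothness condition is

$$
\big|\{1-\rho(u)\}^{1/\overline\beta}-\{1-\rho(v)\}^{1/\overline\beta}\big|\le (L|u-v|^\beta)^{1/\overline\beta},\qquad u,v\in[0,1].
\tag{2.2}
$$

For $\beta\le1$, this is the Hölder condition. For $\beta=2$, it holds if $\rho$ extends to $\mathbb R$ with $\rho\le1$ and $|\rho''|\le2L$, by Glaeser's inequality $\rho'^2\le4L(1-\rho)$. In all cases, $\rho(\tau)=1$ implies $1-\rho(u)\le L|u-\tau|^\beta$.

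We measure time in units of the length $m$ of the fastest transition. Define

$$
m=(n^\beta/L)^{1/(\beta+1)},\qquad T=n/m=(Lm)^{1/\beta},\qquad \ell=\log T,
$$

and, for $x\in[0,T]$,

$$
\mathcal Y(x)=m^{-1/2}Y_{\lfloor mx\rfloor},\qquad a(x)=m\{1-\rho(x/T)\}.
$$

Condition (2.2) becomes

$$
|a(x)^{1/\overline\beta}-a(x')^{1/\overline\beta}|\le|x-x'|^{\underline\beta}.
\tag{2.3}
$$

The dates considered are $\mathcal T_n=[T^{-1/2},1-T^{-1/2}]$. This set eventually contains any $\tau\in(0,1)$. The hypotheses are

$$
H_0:\ \rho(\tau)=1\text{ for some }\tau\in\mathcal T_n,
\qquad\qquad
H_1(\varepsilon):\ \rho(u)\le1-\varepsilon\text{ for all }u\in[0,1].
$$

## 3 Test for a Unit Root at an Unknown Date

### 3.1 The Transition Process

Let $W$ be a two-sided Brownian motion. The fastest passage through a unit root is described by

$$
dX(x)=-|x|^\beta X(x)\,dx+dW(x).
\tag{3.1}
$$

A solution on the whole line is

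$$
X_\infty(x)=\int_{-\infty}^x\exp\Big(-\int_y^x|z|^\beta dz\Big)dW(y).
$$

For $\beta>1$, the variable $\xi=\int_{-\infty}^\infty X_\infty^2\,dx$ is finite. Its distribution function $F$ is continuous and strictly increasing on $[0,\infty)$; see Lemma 5.3. Let $q_\alpha=F^{-1}(\alpha)$, where $\alpha\in(0,1)$.

With $\varepsilon_n$ as in (1.1), set

$$
c=m\varepsilon_n,\qquad H=c^{1/\beta},\qquad K(z)=(1-|z|^{2\beta})_+ .
$$

### 3.2 Test Statistic and Critical Value

Let $\mathcal J_n=\{\lfloor\tau T\rfloor:\tau\in\mathcal T_n\}$ and $h=\lfloor m^{1/3}\rfloor$. For $j\in\mathcal J_n$, let $\widehat\sigma_j^2$ be the average of $(Y_t-Y_{t-h})^2/h$ over $j\le t/m<j+1$, truncated to $[1/\ell,\ell]$. The local statistic is

$$
S_j=\widehat\sigma_j^{-2}\int K\Big(\frac{x-j}{H}\Big)\mathcal Y(x)^2\,dx.
$$

Let $X^\circ$ solve (3.1) with $X^\circ(1-H)=0$. Let $q_{n,\alpha}$ be the $\alpha$ quantile of

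$$
\xi_n=\int_{1-H}^{H-1}K\Big(\frac{|x|+1}{H}\Big)X^\circ(x)^2\,dx.
$$

It can be computed by simulation. The test $\phi_n$ rejects $H_0$ when

$$
\max_{j\in\mathcal J_n}S_j<(1-1/\ell)\,q_{n,\alpha}.
\tag{3.2}
$$

Thus, it rejects when the sample has no excursion as large as a unit root would be likely to produce.

## 4 Confidence Set for the Unit Root Dates

Put $d=\ell^{\beta/(\beta+1)}$, $R=\ell^{1/(\beta+1)}$, and $r_n=d/m$. Given $0\le\gamma_0<\gamma_1$, we seek a set $CS_n\subset\mathcal T_n$ such that

$$
\{\tau\in\mathcal T_n:1-\rho(\tau)\le\gamma_0r_n\}\ \subset\ CS_n\ \subset\ \{\tau:1-\rho(\tau)<\gamma_1r_n\}.
\tag{4.1}
$$

For $\gamma_0=0$, the set on the left consists of the unit root dates.

Define

$$
g_0(z)=\big(\gamma_0^{1/\overline\beta}+|z|^{\underline\beta}\big)^{\overline\beta},\qquad
g_1(z)=\big(\gamma_1^{1/\overline\beta}-|z|^{\underline\beta}\big)^{\overline\beta},\qquad |z|\le z_*,
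$$

where $z_*>0$ solves $g_0=g_1$. By (2.3), $a(x)\le\gamma_0d$ implies $a(x+Rz)\le d\,g_0(z)$. Likewise, $a(x)\ge\gamma_1d$ implies $a(x+Rz)\ge d\,g_1(z)$. The separation between the two levels is

$$
D(\gamma_0,\gamma_1)=\max_{0\le s\le1}\frac12\int_{-z_*}^{z_*}\Big[\{sg_0^2+(1-s)g_1^2\}^{1/2}-sg_0-(1-s)g_1\Big]dz.
\tag{4.2}
$$

Fix $0<z_2<z_1<z_*$. For $j\in\mathcal J_n$, put $x_j=j-z_1R$. We retain $j$ according to the following rule.

1. If $|\mathcal Y(x_j)|\ge\ell^2$, retain $j$ when
$$|\mathcal Y(x_j+1/d)|\ge e^{-\{g_0(z_1)+g_1(z_1)\}/2}\,|\mathcal Y(x_j)|.$$
2. If $|\mathcal Y(x_j)|<\ell^2$, retain $j$ when $Q_j(\mathcal Y/\widehat\sigma_j)\ge\Theta$, where
$$Q_j(f)=d\int_{-z_2}^{z_2}(g_1^2-g_0^2)(z)\,f(j+Rz)^2dz,\qquad\Theta=\int_{-z_2}^{z_2}(g_1-g_0)\,dz.$$

The first branch handles the large initial values left by an earlier nonstationary period. The confidence set is

$$
CS_n=\{\tau\in\mathcal T_n:\lfloor\tau T\rfloor\text{ is retained}\}.
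$$

## 5 Asymptotics

### 5.1 Parameter Space

Fix $M<\infty$ and $\nu\ge4$ with $\nu>6/\beta$. The parameter space $\Lambda_n$ consists of all specifications $\lambda$ of (2.1) such that:

- (i) $\rho:[0,1]\to[-1+1/M,1]$ satisfies (2.2).
- (ii) $\sigma:[0,1]\to[1/M,M]$ has Lipschitz constant at most $M$.
- (iii) $U_t$ is a martingale difference sequence for a filtration $\mathscr G_t$, with $E|U_t|^\nu\le M$ and, for all $s$ and $k$,
$$E\Big|\sum_{t=s+1}^{s+k}(U_t^2-1)\Big|^{\nu/2}\le Mk^{\nu/4}.$$
- (iv) $\mu_t$ is any sequence, possibly random and dependent on the errors, with $E|\mu_t|^\nu\le M$.
- (v) $Y_0^*$ is $\mathscr G_0$-measurable and $E(Y_0^*)^2\le Mn$.

The *Gaussian submodel* has $\mu_t=0$, $\sigma_t=1$, $Y_0^*=0$, and i.i.d. $N(0,1)$ errors. We take $M$ large enough for $\Lambda_n$ to contain it.

**Remark 5.1.** For $\beta=2$, one can take $\nu=4$. Part (iii) then covers the errors of Andrews and Li (2024), and it also permits conditional heteroskedasticity.

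Part (iv) covers short-run dynamics. Suppose the error in (2.1) has the Beveridge–Nelson form $\sigma_tU_t+e_t-e_{t-1}$, with bounded $E|e_t|^\nu$. By (A.1) below, the contribution of $e_t-e_{t-1}$ to $Y_t^*$ has bounded $\nu$th moments. It can therefore be moved into $\mu_t$, and $\sigma_t^2$ becomes the local long-run variance.

### 5.2 Correct Asymptotic Size and the Power Envelope

**Theorem 5.1 (Asymptotic Size and Power of $\phi_n$).** *For every $\beta>0$:*

*(a) $\limsup_n\sup_{\lambda\in H_0}E_\lambda\phi_n\le\alpha$. If $\beta>1$, the supremum converges to $\alpha$.*

*(b) For every $\delta>0$, $\inf_{\lambda\in H_1((1+\delta)\varepsilon_n)}E_\lambda\phi_n\to1$.*

Define the minimax power over all tests, including randomized ones, by

$$
\pi_n(\varepsilon)=\sup\Big\{\inf_{\lambda\in H_1(\varepsilon)}E_\lambda\phi:\ \sup_{\lambda\in H_0}E_\lambda\phi\le\alpha\Big\}.
$$

The main result is the following.

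**Theorem 5.2 (Exact Power Envelope).** *Let $\theta>0$.*

*(a) If $\beta\le1$, then $\pi_n(\theta\varepsilon_n)\to\alpha$ for $\theta<1$, and $\pi_n(\theta\varepsilon_n)\to1$ for $\theta>1$.*

*(b) If $\beta>1$, then*

$$
\pi_n(\theta\varepsilon_n)\to\min\Big\{1,\ \frac{\alpha}{F(q_\alpha/\theta^2)}\Big\}.
$$

*The limits are unchanged if $\Lambda_n$ is replaced by the Gaussian submodel. For $\beta=2$, they are also unchanged if $\rho$ must extend to a twice continuously differentiable function on $\mathbb R$ with $\rho\le1$ and $|\rho''|\le2L$.*

**Remark 5.2.** The unknown mean, volatility, and short-run dynamics therefore cost nothing asymptotically. With two derivatives,

$$
\varepsilon_n\sim L^{1/3}n^{-2/3}\Big(\frac{2\log n}{3q_\alpha}\Big)^{1/2}.
$$

The test requires $\beta$ and $L$ to be specified. They say how brief a nonstationary episode the null allows, and Theorem 5.2 shows that attainable power depends on them.

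For comparison, consider the *rolling Dickey–Fuller test*. It regresses $Y_t$ on a constant and $Y_{t-1}$ in each window of $w$ consecutive dates, where $w\to\infty$ and $w\le n$. It rejects $H_0$ if every $t$-statistic for a unit coefficient is below a fixed negative critical value. These are the statistics $T_n(1)$ of Andrews and Li (2024).

**Theorem 5.3 (Rolling Dickey–Fuller Tests).** *Let $\beta>1$, and consider the Gaussian submodel.*

*(a) If $w/m\to\infty$, the size of the rolling test tends to one.*

*(b) If $w=O(m)$, its power against $\rho\equiv1-\varepsilon$ tends to zero whenever $0<\varepsilon=o(\varepsilon_n\sqrt{\log n})$.*

### 5.3 Exact Boundary for Dating

**Theorem 5.4 (Dating).**

*(a) If $D(\gamma_0,\gamma_1)>1$ and $z_2$ is close enough to $z_*$, the set of Section 4 satisfies*
$$\inf_{\lambda\in\Lambda_n}P_\lambda\{(4.1)\text{ holds}\}\to1.$$

*(b) If $D(\gamma_0,\gamma_1)<1$, this infimum tends to zero for every sequence of data-dependent sets, even in the Gaussian submodel.*

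**Remark 5.3.** A change of variables gives $D(0,\gamma)=\gamma^{1+1/\beta}D(0,1)$. The exact margin for dating the unit roots is therefore $D(0,1)^{-\beta/(\beta+1)}r_n$. For $\beta\ge1$, its ratio to $\varepsilon_n$ diverges. The knife-edge cases, $D=1$ here and $\theta=1$ in Theorem 5.2(a), are not determined.

**Corollary 5.1 (Simultaneous Confidence Bands).** *Let $\Gamma\subset[0,\infty)$ be finite. There is a band for $\{1-\rho(\tau)\}/r_n$, $\tau\in\mathcal T_n$, whose simultaneous coverage tends to one uniformly over $\Lambda_n$, and which at no date contains two points $\gamma_0<\gamma_1$ of $\Gamma$ with $D(\gamma_0,\gamma_1)>1$.*

*Conversely, suppose $D(\gamma_0,\gamma_1)<1$. Under some sequence $\lambda_n\in\Lambda_n$, any band with uniform asymptotic coverage $1-\alpha$ contains both $\gamma_0$ and $\gamma_1$ at some date with probability at least $1-\alpha-o(1)$.*

### 5.4 Preliminaries

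The proofs compare the data with solutions of

$$
dX(x)=-a(x)X(x)\,dx+dW(x),\qquad x\in I=[x_0,x_1].
\tag{5.1}
$$

The initial value is always independent of the later increments of $W$. Write $\Pi_{s,t}=\rho_{s+1}\cdots\rho_t$, with $\Pi_{t,t}=1$.

**Lemma 5.1 (Diffusion Approximation).** *For some $\kappa>0$, the following hold uniformly over $\Lambda_n$.*

*(a) With probability tending to one, $\max_t|Y_t|\le n$ and, for all $s<t$ with $t-s\le m\ell^5$,*

$$
|Y_t-\Pi_{s,t}Y_s|\le C\ell\Big(\sum_{i=s+1}^t\Pi_{i,t}^2\Big)^{1/2}+Cm^{1/2-\kappa}.
$$

*(b) Let $I\subset[1,T-1]$ have length at most $\ell^5$ and contain $[j-1,j+1]$. Suppose $a\le\ell^5$ on $I$. On an extended probability space, there is a solution $X$ of (5.1) such that*

$$
P\Big(|\mathcal Y(x_0)|\le\ell^5,\ \sup_I|\mathcal Y/\widehat\sigma_j-X|>m^{-\kappa}\Big)\le CT^{-1-\kappa}.
$$

Let $\mathcal E_n$ be the event in part (a). Suppose $a\ge a_0$ on $[x',x]$, where $1\le a_0\le\ell^5$ and $x-x'\le\ell^4$. Then $|\rho_t|\le1-a_0/m$ at the corresponding dates. Hence, on $\mathcal E_n$,

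$$
|\mathcal Y(x)|\le2e^{-a_0(x-x')}|\mathcal Y(x')|+C\ell a_0^{-1/2}.
\tag{5.2}
$$

**Lemma 5.2 (Comparison and Exponential Inequality).** *Let $X$ solve (5.1), with $a$ continuous.*

*(a) Let $\widetilde X$ solve (5.1) with a continuous coefficient $\widetilde a\ge a$ and with $\widetilde X(x_0)=0$. For bounded $k\ge0$, $\int_IkX^2$ is stochastically at least as large as $\int_Ik\widetilde X^2$.*

*(b) For every continuously differentiable function $\varphi$,*

$$
E\exp\Big\{\tfrac12\big[\varphi X^2\big]_{x_0}^{x_1}+\tfrac12\int_I(2\varphi a-\varphi^2-\varphi')X^2dx\Big\}\le\exp\Big\{\tfrac12\int_I\varphi\,dx\Big\}.
$$

**Lemma 5.3 (Sum of Squares at a Transition).** *Let $B_n\to\infty$, and let $X$ solve (3.1) on $[-B_n,B_n]$ from a nonrandom value in $[-1,1]$. Let $0\le k_n\le1$ satisfy $k_n(B_nz)\to k(z)$ uniformly on $[-1,1]$, where $k$ is continuous and $k(0)=1$. Put $V_n=\int_{-B_n}^{B_n}k_nX^2dx$. Uniformly in the initial value:*

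*(a) if $\beta<1$, then $V_n/B_n^{1-\beta}\to_p\int_{-1}^1k(z)/(2|z|^\beta)\,dz$;*

*(b) if $\beta=1$, then $V_n/\log B_n\to_p1$;*

*(c) if $\beta>1$, then $V_n\to_d\xi$, and $F$ is continuous and strictly increasing on $[0,\infty)$.*

Apply the lemma to $\xi_n$. In the three cases, $q_{n,\alpha}$ is asymptotic to $2\beta H^{1-\beta}/(1-\beta^2)$, $\log H$, and $q_\alpha$, respectively. Substituting $c$ and $H$ gives, in every case,

$$
\frac{c^2q_{n,\alpha}}2-\frac{\beta\,cH}{1+\beta}=\{1+o(1)\}\ell,\qquad
\frac{\ell^{1/2}}C\le cH\le C\ell,\qquad \frac1C\le q_{n,\alpha}\le\frac{C\ell}{c^2}.
\tag{5.3}
$$

## Appendix: Proofs

### A.1 Proof of Lemma 5.1

Call an event *rare* if its probability is $O(T^{-1-\kappa})$, uniformly in $\lambda$ and in the dates involved, for small enough $\kappa>0$. Because $T\asymp m^{1/\beta}$ and $\nu>6/\beta$, a probability of order $m^{-\nu/6+O(\kappa)}$ is rare.

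*Step 1: summation by parts.* For any sequence $e_i$, put $E_i=e_{s+1}+\dots+e_i$. Then

$$
\sum_{i=s+1}^t\Pi_{i,t}e_i=E_t-\sum_{i=s+1}^{t-1}(1-\rho_{i+1})\Pi_{i+1,t}E_i.
\tag{A.1}
$$

We have $1-\rho\le2M(1-|\rho|)$. By telescoping, the absolute values of the coefficients on the right sum to at most $1+2M$.

*Step 2: Gaussian coupling.* We use the martingale Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1), conditionally on $Y_0^*$. On an extended space, it gives a Brownian motion $B$ and increasing stopping times $\zeta_t$, with $\zeta_0=0$, such that:

- $B(\zeta_t)=U_1+\dots+U_t$;
- $\zeta_t-\zeta_{t-1}-U_t^2$ is a martingale difference sequence;
- $E(\zeta_t-\zeta_{t-1})^{\nu/2}\le CE|U_t|^\nu$.

Fix $s$, and consider $k\le\min(2m\ell^5,n-s)$. The process $B_s(\cdot)=B(\zeta_s+\cdot)-B(\zeta_s)$ is a Brownian motion independent of $Y_s^*$. Burkholder's inequality and condition (iii) give

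$$
\|\zeta_{s+k}-\zeta_s-k\|_{\nu/2}\le Ck^{1/2}.
$$

Apply Markov's inequality at the multiples of $\lceil m^{1-3\kappa}\rceil$ and at the last $k$, and use monotonicity between them. This gives $\max_k|\zeta_{s+k}-\zeta_s-k|\le3m^{1-3\kappa}$ outside an event of probability $m^{-\nu/4+O(\kappa)}$. By the Brownian modulus of continuity, outside a rare event,

$$
\max_k|U_{s+1}+\dots+U_{s+k}-B_s(k)|\le m^{1/2-\kappa}.
$$

On this range, $|\sigma_t/\sigma_s-1|\le C\ell^5/T$. By Burkholder's inequality, it is rare for a partial sum of $(\sigma_t/\sigma_s-1)U_t$ to exceed $m^{1/2-\kappa}$ in absolute value. The event $\max_k|\mu_{s+k}|>m^{1/2-\kappa}$ has probability at most $m^{1-\nu/2+O(\kappa)}$. It is rare because $\nu\ge4$.

Define $G_s=Y_s^*/\sigma_s$ and $G_t=\rho_tG_{t-1}+B_s(t-s)-B_s(t-s-1)$. By (A.1), outside a rare event,

$$
\max_k|Y_{s+k}/\sigma_s-G_{s+k}|\le Cm^{1/2-\kappa}.
\tag{A.2}
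$$

For $s\le s'<t$, the variable $G_t-\Pi_{s',t}G_{s'}$ is centered normal with variance $\sum_{i=s'+1}^t\Pi_{i,t}^2$. It exceeds $\ell$ standard deviations with probability at most $2e^{-\ell^2/2}$. Use (A.2) at the $O(T)$ starting points $s=\lfloor im\rfloor$, and take a union bound over pairs of dates. This proves the inequality in (a). Also, $\max_t|Y_t|=O_p(n^{1/2})$ by (A.1), Doob's inequality, and conditions (iv) and (v).

*Step 3: passage to continuous time.* For (b), take $s=\lfloor mx_0\rfloor$. Start $X$ at time $s/m$ from $m^{-1/2}G_s$, and drive it by $W(x)=m^{-1/2}B_s(mx-s)$.

Outside a rare event, $\sup|W|\le\ell^4$, and $W$ oscillates by at most $m^{-1/3}$ over intervals of length $1/m$. If also $|\mathcal Y(x_0)|\le\ell^5$, then

$$
\sup|X|\le|X(s/m)|+2\sup|W|\le C\ell^5.
$$

By (2.3), both $X$ and $aX$ then oscillate by at most $\ell^Cm^{-\min(\beta,1/3)}$ over such intervals. So $X(t/m)$ satisfies the recursion for $m^{-1/2}G_t$ up to an error $\ell^Cm^{-1-\min(\beta,1/3)}$ per step. Since $|\rho_t|\le1$, the errors at most add. With (A.2), we obtain

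$$
\sup_I|\mathcal Y/\sigma_s-X|\le Cm^{-\kappa}.
$$

*Step 4: the variance estimator.* With sums over $t-h<i\le t$,

$$
Y_t-Y_{t-h}=\sigma_s\sum U_i+\sum(\sigma_i-\sigma_s)U_i-\sum(1-\rho_i)Y_{i-1}^*+(\mu_t-\mu_{t-h}).
$$

Let $N_1,\dots,N_4$ be the root mean squares of the four terms over block $j$, divided by $h^{1/2}$. We have $\|N_2\|_\nu\le C\ell^5/T$ and $\|N_4\|_\nu\le Cm^{-1/6}$. On the event of Step 3, $N_3\le\ell^C(h/m)^{1/2}$.

Expand $N_1^2/\sigma_s^2-1$. By (iii), the squared terms contribute $O(m^{-1/2})$ in $L^{\nu/2}$. The cross terms equal

$$
m^{-1}\sum_iU_i\sum_{i-h<k<i}b_{ik}U_k,
$$

with $O(m)$ values of $i$ and bounded nonrandom $b_{ik}$. Two applications of Burkholder's inequality, with Cauchy–Schwarz, bound their $L^{\nu/2}$ norm by $C(h/m)^{1/2}\le Cm^{-1/3}$.

Markov's inequality now gives $|\widehat\sigma_j/\sigma_s-1|\le Cm^{-\kappa}$ on the event of Step 3, outside a rare event. Part (b) follows after reducing $\kappa$. ∎

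### A.2 Proof of Lemma 5.2

The process $V=X^2$ solves $dV=(1-2aV)dx+2V^{1/2}dB$ for a Brownian motion $B$. The diffusion coefficient is Hölder-$1/2$ in $V$, and the drift is Lipschitz in $V$. For such equations, solutions are unique. Moreover, ordered drifts and ordered initial values give ordered solutions when the same $B$ is used (Karatzas and Shreve, 1991, Propositions 5.2.13 and 5.2.18). This proves (a).

By Itô's formula, the exponent on the left of (b), minus $\frac12\int_I\varphi$, equals

$$
\int_I\varphi X\,dW-\frac12\int_I\varphi^2X^2dx.
$$

Its exponential is the terminal value of a nonnegative local martingale that starts at one. Its mean is therefore at most one. ∎

### A.3 Proof of Lemma 5.3

Let

$$
v(x)=EX_\infty(x)^2=\int_{-\infty}^x\exp\Big(-2\int_y^x|z|^\beta dz\Big)dy.
$$

By l'Hôpital's rule, $2|x|^\beta v(x)\to1$ as $|x|\to\infty$. Hence $v(x)\le C(1+|x|)^{-\beta}$.

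Drive $X$ and $X_\infty$ by the same Brownian motion. Then

$$
E\int_{-B_n}^{B_n}(X-X_\infty)^2dx\le Cv(B_n)\to0.
$$

So we may replace $X$ by $X_\infty$.

If $\beta>1$, then $E\xi=\int v<\infty$, and $V_n\to\xi$ by dominated convergence. The Karhunen–Loève expansion writes $\xi$ as $\sum_i\omega_iZ_i^2$, with independent standard normal $Z_i$, summable $\omega_i\ge0$, and $\omega_1>0$. Such a variable has no atoms and has support $[0,\infty)$. This proves (c).

If $\beta\le1$, the mean $\int k_nv$ has the asymptotic form claimed in (a) and (b). For $x<y$, the covariance of $X_\infty(x)$ and $X_\infty(y)$ is $v(x)\exp(-\int_x^y|z|^\beta dz)$. Therefore

$$
\operatorname{Var}(V_n)\le4\int_{-B_n}^{B_n}v(x)^2v(-x)\,dx\le C\int_{-B_n}^{B_n}v(x)\,dx\le C\,EV_n .
$$

Since $EV_n\to\infty$, Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Theorem 5.1

*Part (a).* Let $\rho(\tau)=1$ and $j=\lfloor\tau T\rfloor$. Move the origin of rescaled time to $\tau T$. Then $a(x)\le|x|^\beta$, and the weight in $S_j$ is at least $k_n(x)=K((|x|+1)/H)$. Take $I=[1-H,H-1]$, so that $x_0=1-H$.

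Suppose $|\mathcal Y(x_0)|>\ell^5$ and $\mathcal E_n$ occurs. On $[x_0,x_0+1/c]$ we have $a\le c$, so Lemma 5.1(a) gives $|\mathcal Y|\ge\ell^5/4$ there. On the right half of this interval, $k_n\ge1/(CcH)$. Since $\widehat\sigma_j^2\le\ell$, (5.3) gives

$$
S_j\ge\frac{\ell^9}{Cc^2H}>q_{n,\alpha}.
$$

The test does not reject.

Suppose instead that $|\mathcal Y(x_0)|\le\ell^5$. Outside the event of Lemma 5.1(b),

$$
S_j^{1/2}\ge\Big(\int_Ik_nX^2\Big)^{1/2}-(2H)^{1/2}m^{-\kappa}.
$$

The last term is absorbed by the factor $1-1/\ell$ in (3.2). Rejection therefore implies $\int_Ik_nX^2<q_{n,\alpha}$. By Lemma 5.2(a), this has probability at most $P(\xi_n<q_{n,\alpha})\le\alpha$.

The convergence of the size to $\alpha$ for $\beta>1$ is shown in Section A.5.

*Part (b).* Now $a\ge(1+\delta)c$ everywhere. Fix $j\in\mathcal J_n$ and take $I=[j-2H,j+H]$. On $\mathcal E_n$, applying (5.2) over the preceding interval of length $\ell^2$ gives $|\mathcal Y(x_0)|\le C\ell$.

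If $a>\ell^5$ somewhere on $I$, then $a\ge\ell^5/2$ throughout $I$ by (2.3). By (5.2), $|\mathcal Y|\le C\ell^{-3/2}$ on $[j-H,j+H]$. Hence $S_j\le CH/\ell^2=o(1)$ on $\mathcal E_n$, simultaneously for all such $j$.

Otherwise, Lemma 5.1(b) applies. Let $X^0$ solve (5.1) with the same Brownian motion and with $X^0(x_0)=0$. On $\mathcal E_n$, outside a rare event, $|X-X^0|\le C\ell e^{-cH}$ on $[j-H,j+H]$. There, $S_j\ge(1-1/\ell)q_{n,\alpha}$ implies

$$
\int K\Big(\frac{x-j}H\Big)X^0(x)^2dx\ge\{1-o(1)\}q_{n,\alpha}.
\tag{A.3}
$$

Fix a small $\eta>0$. Choose a smooth function $\psi$ on $[-2,1]$ with

$$
(1-|z|^\beta)_+<\psi(z)<(1-|z|^\beta)_++\eta.
$$

For small $\eta$, we have $2\psi-\psi^2>K/(1+\delta)$ on $[-2,1]$. Indeed, $2\psi-\psi^2>K$ where $\psi\le1$, and $2\psi-\psi^2\ge1-\eta^2$ elsewhere.

Put $\varphi(x)=(1+\delta)c\,\psi((x-j)/H)$. Since $\varphi'=O(c/H)=o(c^2)$, for large $n$,

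$$
2\varphi a-\varphi^2-\varphi'\ge(1+\delta)c^2K\Big(\frac{x-j}H\Big).
$$

The boundary term in Lemma 5.2(b) is nonnegative for $X^0$. By that lemma and Markov's inequality, (A.3) has probability at most

$$
\exp\Big[-(1+\delta)\Big\{\frac{\{1-o(1)\}c^2q_{n,\alpha}}2-\frac{\beta\,cH}{1+\beta}-2\eta cH\Big\}\Big].
$$

By (5.3), this is at most $T^{-1-\delta/2}$ when $\eta$ is small. A union bound over the at most $T$ values of $j$ proves (b). ∎

### A.5 Proof of Theorem 5.2

*Upper bound on power.* Work in the Gaussian submodel. Put $c_\theta=\theta c$ and $H_\theta=c_\theta^{1/\beta}$. Let $P_*$ be the law with $a\equiv c_\theta$. It belongs to $H_1(\theta\varepsilon_n)$.

Choose $J\asymp T/H_\theta$ disjoint intervals $[y_i-H_\theta,y_i+H_\theta]$ in $[T/4,3T/4]$, in increasing order, with left endpoints in $m^{-1}\mathbb Z$. Let $P_i$ be the law with

$$
a_i(x)=\min\{|x-y_i|^\beta,c_\theta\}.
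$$

It belongs to $H_0$. Write $L_i=dP_i/dP_*$, and let $\mathscr F_i$ be generated by the data up to the start of the $i$th interval. Then $L_i$ is $\mathscr F_{i+1}$-measurable and $E_*(L_i\mid\mathscr F_i)=1$. The value of $\mathcal Y$ at the start of the interval has variance $O(1/c)$. It therefore lies in $[-1,1]$ with probability tending to one.

Condition on such a starting value. Under $P_i$, with $b_t=\{c_\theta-a_i(t/m)\}/m$,

$$
\log L_i=\sum b_tY_{t-1}U_t+\tfrac12\sum b_t^2Y_{t-1}^2 .
$$

Step 3 of Section A.1 applies conditionally, with $G=Y$. It gives

$$
\sum b_t^2Y_{t-1}^2=c_\theta^2\int_{-H_\theta}^{H_\theta}(1-|x/H_\theta|^\beta)^2X(x)^2dx+o_p(1),
$$

where $X$ solves (3.1). By Lemma 5.3, this is $O_p(\ell)$. So the martingale term is $O_p(\ell^{1/2})$. For $\beta<1$,

$$
\int_{-1}^1\frac{(1-|z|^\beta)^2}{2|z|^\beta}\,dz=\frac{2\beta^2}{1-\beta^2}.
$$

The lemma thus yields, uniformly in $i$ and in the starting value,

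$$
\frac{\log L_i}{\ell}\to_d Z_\theta=
\begin{cases}\theta^{1+1/\beta},&\beta\le1,\\ \theta^2\xi/q_\alpha,&\beta>1.\end{cases}
$$

Fix $\eta\in(0,1)$ such that $1-\eta$ is not an atom of $Z_\theta$. Put $p=P(Z_\theta\le1-\eta)$ and $\widetilde L_i=L_i1\{L_i\le T^{1-\eta}\}$. Then

$$
E_*(\widetilde L_i\mid\mathscr F_i)=P_i(L_i\le T^{1-\eta}\mid\mathscr F_i)\to p
$$

in $L^1(P_*)$, uniformly in $i$. The martingale differences $\widetilde L_i-E_*(\widetilde L_i\mid\mathscr F_i)$ have second moments at most $T^{1-\eta}=o(J)$. Hence $J^{-1}\sum_i\widetilde L_i\to p$ in $L^1(P_*)$. Uniformly over all tests $\phi$,

$$
\sup_{\lambda\in H_0}E_\lambda\phi\ \ge\ \frac1J\sum_iE_*(\phi L_i)\ \ge\ p\,E_*\phi-o(1).
\tag{A.4}
$$

If $\beta\le1$ and $\theta<1$, then $p=1$ for small $\eta$. If $\beta>1$, then $p\to F(q_\alpha/\theta^2)$ as $\eta\downarrow0$. This proves the upper bounds.

For $\beta>1$, apply (A.4) to $\phi_n$ with $\theta>1$, and use Theorem 5.1(b). Letting $\theta\downarrow1$ and $\eta\downarrow0$ shows that the lower limit of its size is at least $\alpha$. This completes the proof of Theorem 5.1(a).

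*Twice differentiable coefficients.* Let $\beta=2$. Choose an even $C^2$ function $g$, nondecreasing on $[0,\infty)$, with $|g''|\le2$, $g(z)=z^2$ for $|z|\le1/2$, and $g(z)=1$ for $|z|\ge2$. Use $a_i(x)=c_\theta g((x-y_i)/H_\theta)$ on intervals of twice the length.

The part of $\int X^2$ over $H_\theta/2\le|x-y_i|\le2H_\theta$ has mean $O(H_\theta/c_\theta)=o(1)$. The value $X(y_i-H_\theta/2)$ tends to zero in probability. Lemma 5.3, applied to the central part, gives the same limit $Z_\theta$. So (A.4) is unchanged.

*Attainability.* For $\theta>1$, use $\phi_n$. Multiplying it by a factor $1-o(1)$ makes its size at most $\alpha$. For $\beta\le1$ and $\theta<1$, use the constant test $\alpha$.

For $\beta>1$ and $\theta\le1$, choose $\alpha'\in(F(q_\alpha/\theta^2),1)$. Then $q_{\alpha'}>q_\alpha/\theta^2$. Thus $\theta\varepsilon_n$ exceeds the boundary (1.1) for level $\alpha'$ by a fixed factor. By Theorem 5.1, the level $\alpha'$ version of $\phi_n$ has power tending to one. Multiply it by $\{1-o(1)\}\alpha/\alpha'$, and let $\alpha'\downarrow F(q_\alpha/\theta^2)$. ∎

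### A.6 Proof of Theorem 5.3

We use the following fact here and in Section A.7. If $e_i\in[0,1]$ is $\mathscr F_{i+1}$-measurable, then

$$
\sum_iE(e_i\mid\mathscr F_i)\to_p\infty\quad\text{implies}\quad E\prod_i(1-e_i)\to0.
\tag{A.5}
$$

It holds because the partial products of $(1-e_i)\exp\{E(e_i\mid\mathscr F_i)\}$ form a nonnegative supermartingale.

In the window $s<t\le s+w$, let $\overline Y$ be the mean of $Y_{t-1}$, and let $V=\sum(\Delta Y_t)^2$. The $t$-statistic is

$$
\frac{N}{\widehat s\,\{\sum(Y_{t-1}-\overline Y)^2\}^{1/2}},
\qquad\text{where}\quad
2N=(Y_{s+w}-\overline Y)^2-(Y_s-\overline Y)^2-V,\quad \widehat s^{\,2}\le V/w.
\tag{A.6}
$$

*Part (a).* Take $1-\rho(u)=\min\{L|u-1/2|^\beta,1/2\}$. The variance calculation of Section A.3 gives

$$
EY_t^2\le Cm(1+|t/m-T/2|)^{-\beta}+C.
$$

Since $\beta>1$, we have $n=O(m^2)$ and $\sum_{t\le n}EY_t^2\le Cm^2$. Also, $E(Y_t^4\mid\mathscr G_{t-1})\le Y_{t-1}^4+6Y_{t-1}^2+3$. Optional stopping therefore gives $\max_tY_t^2=O_p(m)=o_p(w)$.

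Because $E(e^{-(\Delta Y_t)^2}\mid\mathscr G_{t-1})\le3^{-1/2}$, every window has $V\ge w/4$ with probability tending to one. Then (A.6) gives $N\le-V/4$ in every window. All the $t$-statistics are at most

$$
-\frac{w}{8(\sum_{t\le n}Y_t^2)^{1/2}}\to_p-\infty.
$$

*Part (b).* Here $\varepsilon w=o(\ell)$. Fix $A\ge1$, and condition on $|Y_s|\le A\varepsilon^{-1/2}$. For $i\le w$, write

$$
Y_{s+i}-Y_s=(\rho^i-1)Y_s+G_i,
$$

where $G$ is a Gaussian AR(1) process started at zero. The first term is at most $Aw^{1/2}$ in absolute value, and its squared increments sum to at most $A^2w$. For large $C$, the symmetric set

$$
\mathcal B=\Big\{G:\ \max_i|G_i|\le Cw^{1/2},\ \sum_i(\Delta G_i)^2\le Cw\Big\}
$$

has probability at least $1/2$.

Let $k=\lfloor\min(w/4,1/\varepsilon)\rfloor$, so that $k\to\infty$. Let the path $f$ be zero up to $w-k$ and then rise linearly to $A'w^{1/2}$. If $A'$ is large relative to $A$ and $C$, then (A.6) gives $N>0$ whenever $G\in f+\mathcal B$ and $n$ is large. Moreover,

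$$
\sum_i(f_i-\rho f_{i-1})^2\le4A'^2w/k=O(1+\varepsilon w)=o(\ell).
$$

The Gaussian shift formula and the symmetry of $\mathcal B$ give

$$
P(G\in f+\mathcal B)\ge\exp\Big\{-\tfrac12\sum_i(f_i-\rho f_{i-1})^2\Big\}P(\mathcal B)=T^{-o(1)}.
$$

There are at least $T/C$ disjoint windows. Since $EY_s^2\le1/\varepsilon$, at least half of them have $|Y_s|\le A\varepsilon^{-1/2}$, with probability at least $1-2/A^2$. As $A$ is arbitrary, (A.5) applies to the indicators of $N>0$. So, with probability tending to one, some $t$-statistic is positive and the test does not reject. ∎

### A.7 Proofs of Theorem 5.4 and Corollary 5.1

The objective in (4.2) vanishes at $s=0$ and $s=1$ and is positive between them. Fix a maximizer $s\in(0,1)$, and put

$$
b=\{sg_0^2+(1-s)g_1^2\}^{1/2}.
$$

Then $b$ is bounded away from zero, and $g_0<b<g_1$ on $(-z_*,z_*)$.

*Part (a).* Take $z_2$ so close to $z_*$ that

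$$
D'=\tfrac12\int_{-z_2}^{z_2}\{b-sg_0-(1-s)g_1\}\,dz>1.
$$

Call $j$ *low* if $a\le\gamma_0d$ somewhere in $[j,j+1)$, and *high* if $a\ge\gamma_1d$ somewhere in $[j,j+1)$. Since $R\to\infty$, (2.3) gives, uniformly in $|z|\le z_*$,

$$
a(j+Rz)\le d\{g_0(z)+o(1)\}\ \text{ for low }j,\qquad
a(j+Rz)\ge d\{g_1(z)-o(1)\}\ \text{ for high }j.
$$

It suffices to show that all low $j$ are retained and no high $j$ is.

Consider the first branch of the rule. On $\mathcal E_n$, we have $\mathcal Y(x_j+1/d)=\Pi\,\mathcal Y(x_j)+O(\ell)$, where $\Pi$ is the product of the intervening $\rho_t$. For low $j$, $\Pi\ge e^{-g_0(z_1)-o(1)}$. For high $j$, $|\Pi|\le e^{-g_1(z_1)+o(1)}$. Since $|\mathcal Y(x_j)|\ge\ell^2$, this branch makes no errors on $\mathcal E_n$ for large $n$.

For the second branch, take $I=[x_j,j+z_2R]$. We use $dR=\ell$.

Suppose $j$ is low. By Lemma 5.1(b), outside a rare event an error implies $Q_j(X)\le\Theta+o(1)$. Choose a smooth $\psi_0$ on $[-z_2,z_2]$ that vanishes at the endpoints and satisfies $0\le\psi_0<b-g_0$. Then

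$$
2\psi_0g_0+\psi_0^2<b^2-g_0^2=(1-s)(g_1^2-g_0^2).
$$

Apply Lemma 5.2(b) on $[j-z_2R,j+z_2R]$ with $\varphi(x)=-d\,\psi_0((x-j)/R)$. The strict inequality absorbs $\varphi'=O(d^2/\ell)$ and the $o(1)$ term in $a$. For large $n$,

$$
E\exp\{-(1-s)\ell Q_j(X)/2\}\le\exp\Big\{-\frac\ell2\int\psi_0\Big\}.
$$

By Markov's inequality, the error probability is at most

$$
\exp\Big[-\frac\ell2\Big\{\int\psi_0-(1-s)\Theta-o(1)\Big\}\Big].
$$

By the choice of $\psi_0$, the quantity $\int\psi_0-(1-s)\Theta$ can be made arbitrarily close to $2D'$.

Suppose $j$ is high. If $a>\ell^5$ somewhere on $I$, then (2.3) and (5.2) give $Q_j(\mathcal Y/\widehat\sigma_j)\le Cd/\ell^2=o(1)$ on $\mathcal E_n$. So $j$ is not retained.

Otherwise, use Lemma 5.1(b), and let $X^0$ start from zero at $x_j$. On $[j-z_2R,j+z_2R]$, the initial value contributes at most $C\ell^2e^{-\ell/C}$. Outside a rare event, an error therefore implies $Q_j(X^0)\ge\Theta-o(1)$. Choose a smooth $\psi_1$ on $[-z_1,z_2]$ with $0<\psi_1<g_1$, and with $\psi_1>g_1-b$ on $[-z_2,z_2]$. Then

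$$
2\psi_1g_1-\psi_1^2>s(g_1^2-g_0^2)\,1\{|z|\le z_2\},
$$

with a gap bounded away from zero. Lemma 5.2(b), with $\varphi(x)=d\,\psi_1((x-j)/R)$, bounds the error probability by

$$
\exp\Big[-\frac\ell2\Big\{s\Theta-\int\psi_1-o(1)\Big\}\Big].
$$

Again, $s\Theta-\int\psi_1$ can be made arbitrarily close to $2D'$.

Since $D'>1$, both error probabilities are $o(1/T)$, uniformly in $j$ and $\lambda$. A union bound proves (a).

*Part (b).* Write $D=D(\gamma_0,\gamma_1)$. Choose $J\asymp T/R$ centers $y_i\in[T/4,3T/4]$, spaced by a large fixed multiple of $R$. For $\omega\in\{0,1\}^J$, set

$$
a_\omega(y_i+Rz)=d\,g_{\omega_i}(z),\qquad |z|\le z_*,
$$

and set $a_\omega=d\,g_0(z_*)$ outside these windows. For a large enough spacing, every $a_\omega$ satisfies (2.3).

Give $\omega$ the uniform prior in the Gaussian submodel. If (4.1) holds, then $CS_n$ determines $\omega$. It suffices to show that the Bayes probability of recovering $\omega$ tends to zero.

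The likelihood factors over dates, so the $\omega_i$ are independent under the posterior. The Bayes probability is therefore $E\prod_i(1-e_i)$, where $e_i$ is the smaller of the two posterior probabilities for $\omega_i$.

Let $\mathscr F_i$ be generated by the data before window $i$. Let $P^0$ and $P^1$ be the two conditional laws of the data in that window. Then

$$
E(e_i\mid\mathscr F_i)=\tfrac12\int\min(dP^0,dP^1).
$$

Each window is preceded by a stretch of length proportional to $R$ on which $a_\omega\asymp d$. Its starting value of $\mathcal Y$ thus has variance $O(1/d)$ and lies in $[-1,1]$ with probability tending to one. Condition on such a value, and let $P^b$ be the law in the window when $a(y_i+Rz)=d\,b(z)$.

Under $P^b$, we have $d\,E\mathcal Y(y_i+Rz)^2\to1/\{2b(z)\}$ for $z>-z_*$. The covariances of $d^{1/2}\mathcal Y(y_i+Rz)$ are bounded by $C\exp(-\ell|z-z'|/C)$. The square of its mean integrates to $O(1/R)$. So, by the log likelihood formula of Section A.5 and Chebyshev's inequality,

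$$
\frac1\ell\log\frac{dP^b}{dP^k}\to_p D_k=\int_{-z_*}^{z_*}\frac{(b-g_k)^2}{4b}\,dz,\qquad k=0,1,
$$

uniformly in the starting value.

The first-order condition for $s$ is

$$
\int\frac{g_0^2-g_1^2}{2b}\,dz=\int(g_0-g_1)\,dz.
$$

It says that $D_0=D_1$. Direct substitution gives $sD_0+(1-s)D_1=D$. Hence $D_0=D_1=D$, and

$$
\int\min(dP^0,dP^1)=E^b\min_k\frac{dP^k}{dP^b}\ge T^{-D-o(1)}.
$$

Since $D<1$ and $J=T^{1-o(1)}$, we get $\sum_iE(e_i\mid\mathscr F_i)\to_p\infty$. Now (A.5) proves (b).

*Corollary 5.1.* Apply part (a) to each pair $\gamma_0<\gamma_1$ in $\Gamma$ with $D>1$. At date $\tau$, remove $[\gamma_1,\infty)$ from $[0,\infty)$ if $\tau\in CS_n$, and remove $[0,\gamma_0]$ otherwise. The remaining intervals form the required band.

For the converse, a band that covers the truth and never contains both $\gamma_0$ and $\gamma_1$ determines $\omega$ in the construction above. The prior probability of this event tends to zero, while the prior probability of coverage is at least $1-\alpha-o(1)$. ∎
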